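\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sm}{\boldsymbol{\sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\rate}{\mathcal{R}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\smooth}{\mathrm{smooth}}
\newcommand{\lb}{\ell_{\mathrm{bin}}}

\title{\textbf{Logistic Regression:\\ The Price of a Finite Mixture}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{foster} obtain regret $O(dK\log(Bn))$ for online logistic regression with $d$ features, $K$ classes, norm bound $B$ and $n$ rounds by averaging over a continuum of linear predictors. We determine how much of this guarantee survives when the learner must commit, before each example, to a mixture of $m$ predictors. With $\beta=\min\{B,\sqrt d\}$, the minimax regret is
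\[
\tilde\Theta\Big(dK+\min\big\{dK\beta^2,\ \beta\sqrt{dKn/m}\big\}\Big)
\]
whenever $m\gtrsim d\gtrsim\log K$, $B\gtrsim\log n$ and $n\gtrsim Kd^4$. For $B\ge\sqrt d$, regret $\tilde O(dK)$ therefore takes $\tilde\Theta(n/K)$ components, and all sizes from order $d$ up to $n/(Kd^2)$ have the same regret $\tilde\Theta(d^2K)$. For smaller $B$, mixtures of moderate size have regret quadratic in $B$, where the continuous mixture has regret logarithmic in $B$.

We also identify two ways around the lower bound. Each random bit hidden from the adversary is worth a doubling of $m$, and no more, so two components and $\log_2n$ bits per round give regret $\tilde O(dK)$. A deterministic learner achieves the same with $O(d+\log K)$ components if one weight may be negative.
\end{abstract}

\section{Introduction}

Online logistic regression is hard for proper learners, which commit to a single linear predictor in each round. \citet{hazan} showed that their regret is $\Omega(\sqrt n)$ once the norm bound $B$ is of order $\log n$. \citet{foster} showed that an improper learner, Vovk's Aggregating Algorithm, has regret $O(dK\log(Bn))$. In the binary case this also follows from \citet{kakade}.

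The improper learner averages over a continuum of predictors, and implementations replace this average by a large finite one. The analysis of \citet[Appendix B]{foster} uses about $K^2n^4$ samples per round when the smoothing parameter is $1/n$. The recent binary implementation of \citet{digennaro} uses about $n^3$. For i.i.d.\ data, on the other hand, \citet{vijaykumar} showed that a smoothed mixture of just two predictors has excess risk $\tilde O(dK/n)$, and left the online setting open. One might therefore hope to improve the online result as well, and to attain the same regret while committing to a small mixture. The hope is especially plausible for mixtures with more components than the $dK$ parameters, since these can reproduce the mean and covariance of any posterior.

We show that this improvement is impossible, and find the exact tradeoff up to logarithmic factors. Our main result (Section~\ref{sec:lower}) is a lower bound for mixtures of arbitrary size. For $B\ge\sqrt d$ and long horizons, it shows that a learner with up to $n/(Kd^2)$ components loses a factor of about $d$ against the Aggregating Algorithm. The loss disappears only at about $n/K$ components. Section~\ref{sec:upper} gives a deterministic algorithm that matches the bound.

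Earlier lower bounds concern either proper learners \citep{hazan} or all learners \citep{foster,shamir}, and the latter cannot exceed $O(dK\log(Bn))$. We know of no earlier result that separates mixtures with more components than parameters from unrestricted learners. A question of the same kind for the zero-one loss, with sparse majority votes in place of mixtures, was studied by \citet{hanneke}.

The lower bound uses two properties of the learner: the adversary knows the current mixture, as it does for every deterministic algorithm, and the weights are nonnegative. Section~\ref{sec:bits} relaxes the first property and gives the optimal tradeoff between components and hidden random bits. Section~\ref{sec:signed} relaxes the second. All results concern regret and the form of the predictor. We make no claims about running time.

\subsection{Preliminaries}

\paragraph{Notation.}
Vector norms are Euclidean. Instances satisfy $x\in\R^d$ and $\|x\|\le1$, and labels lie in $[K]$ with $K\ge2$. The comparator class $\mathcal W$ consists of the matrices $W\in\R^{K\times d}$ whose rows $W_k$ have norm at most $B\ge1$. The horizon is $n\ge2$. We write $\sm(z)_k=e^{z_k}/\sum_je^{z_j}$ and $\ell(z,y)=-\log\sm(z)_y$. The scalar versions are $\sigma(t)=1/(1+e^{-t})$ and $\lb(t)=-\log\sigma(t)$. For a distribution $p$ on $[K]$, let $\smooth(p)=(1-\frac1n)p+\frac1{nK}\mathbf 1$. Set
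\[
\beta=\min\{B,\sqrt d\},\qquad \Lambda=\log(nBdK),\qquad
\rate(m)=dK+\min\Big\{dK\beta^2,\ \beta\sqrt{dKn/m}\Big\}.
\]
The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\Lambda$.

\paragraph{Learning with ensembles.}
An \emph{$m$-ensemble} is a predictor of the form
\[
P(y\mid x)=\frac{\pi_0}{K}+\sum_{i=1}^m\pi_i\,\sm(W^{(i)}x)_y,
\]
where $\pi$ is a probability vector. The matrices $W^{(i)}$ are arbitrary and need not lie in $\mathcal W$. In round $t$, an \emph{$m$-ensemble learner} announces an $m$-ensemble $P_t$, and the adversary then chooses $(x_t,y_t)$. All components and weights may change between rounds. The regret is
\[
\sum_{t=1}^n-\log P_t(y_t\mid x_t)-\min_{W\in\mathcal W}\sum_{t=1}^n\ell(Wx_t,y_t).
\]
Proper learners are the case $m=1$, $\pi_0=0$, $W^{(1)}\in\mathcal W$. Let $\mathcal V_n^m$ be the minimax regret of deterministic $m$-ensemble learners.

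\paragraph{Exponential weights.}
For $\eta\in(0,1]$, let $\rho_t$ be the distribution on $\R^{K\times d}$ with density proportional to
\[
\exp\Big(-\frac{d\|W\|_F^2}{2B^2}-\eta\sum_{s<t}\ell(Wx_s,y_s)\Big).
\]
It is log-concave. We denote its mean by $\bar W_t$ and its covariance by $\Sigma_t$. The \emph{mix loss} of a random vector $Z\in\R^K$ is $\mix_\eta(Z,y)=-\frac1\eta\log\E e^{-\eta\ell(Z,y)}\ge0$.

\section{A Lower Bound for Large Ensembles}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that $d\ge C\log K$, $B\ge C\log n$ and $n\ge CKd^2/\beta^2$. For every $m\ge1$ and every $m$-ensemble learner, possibly randomized, some adversary forces expected regret at least
\[
c\left(dK+\frac1{\log^2n}\min\Big\{dK\beta^2,\ \beta\sqrt{dKn/m},\ (K^2\beta^4n)^{1/3}\Big\}\right).
\]
If the learner is deterministic, its regret is at least this large on some fixed sequence.
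\end{theorem}

When $n\ge Kd^4$, the third term in the minimum is at least the first, so the bound is $c\,\rate(m)/\log^2n$.

The proof is in Appendix~\ref{app:lower}. To explain the idea, take $K=2$ and ignore logarithms. The adversary presents a rare label about $N$ times, at instances perturbed in random directions. The loss on these examples is almost linear, so the best predictor in hindsight gains $\beta\sqrt N$ over a fixed reference predictor. An ensemble can keep up only by spreading its components. If their logits have variance $v$ in a typical direction, averaging gains about $v$ on each rare example.

A component that contributes variance $v$ lies at distance $\sqrt{dv}$ from the center. Once $v\gg1/d$, the adversary can choose one instance on which about $dv$ components are confidently wrong while the comparator is confidently right. This costs the learner $dv/m$ per round. The total cost $ndv/m$ cancels the gain $Nv$ whenever $N\le nd/m$. The learner is thus left with a gain of $N/d$, and maximizing $\beta\sqrt N-N/d$ over $N\le nd/m$ gives the first two terms of the minimum. The third accounts for the remaining curvature of the loss.

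The main difficulty is that components may have very different weights, centers and scales. We construct a distribution of examples under which every component separately has expected likelihood ratio at most about one against the reference predictor. This property passes to the mixture by linearity.

\paragraph{Relation to earlier arguments.}
Balancing nearly linear losses in this way goes back to \citet{hazan}, and the use of steps orthogonal to the running sum to \citet{abernethy}. The likelihood ratio property is an approximate form of the central condition \citep{vanerven}. The new ingredient is the choice of examples that enforces this property on the learner's components while leaving the eventual comparator almost unaffected.

\section{Matching Rates for Finite Ensembles}\label{sec:upper}

Our algorithm places pairs of components symmetrically about the posterior mean. The first step shows that such pairs compete with the mix loss under a second moment condition. Set $S=120\Lambda$. Given numbers $s_{jk}\ge0$, call $\xi\in\R^K$ \emph{tame} if
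\[
|\xi_j-\xi_k|\le\max\{1,s_{jk}/S\}\qquad\text{for all }j,k.
\]
Call a random vector $\xi$ a \emph{$\lambda$-perturbation} if it is always tame and
\begin{equation}\label{eq:moments}
\tfrac14\lambda s_{jk}^2\le\E(\xi_j-\xi_k)^2\le5\lambda s_{jk}^2\qquad\text{for all }j,k.
\end{equation}
Write $q(z,\xi)=\frac12\big(\sm(z+\xi)+\sm(z-\xi)\big)$.

\begin{proposition}\label{prop:step}
Let $Z\in\R^K$ be log-concave with mean $z$, and let $s_{jk}$ be the standard deviation of $Z_j-Z_k$. Let $0<\lambda\le(100S)^{-2}$ and $\eta=\lambda/288$. For every $\lambda$-perturbation $\xi$ and every $y\in[K]$,
\[
\E_\xi\big[-\log\smooth(q(z,\xi))_y\big]\le\mix_\eta(Z,y)+3/n.
\]
\end{proposition}

No bound on the scale of $Z$ is assumed, which is what keeps the dependence on large $B$ polylogarithmic. Moreover, \eqref{eq:moments} involves only two classes at a time. For this reason $O(d+\log K)$ matrices can satisfy it at all instances simultaneously, although there are $dK$ parameters.

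\begin{proposition}\label{prop:design}
There are absolute constants $C_0,C_1,c_0>0$ with $C_1c_0<1$ and $c_0\le12000^{-2}$ such that the following holds. Let $M_0=\lceil C_0(d+\log K)\rceil$, $M_0\le M\le2\max\{n,M_0\}$ and $0<\lambda\le c_0\Lambda^{-3}$. Let $W$ be a random matrix with covariance $0\prec\Sigma\preceq(B^2/d)I$, and let $s_{jk}(x)$ be the standard deviation of $\ip{W_j-W_k}{x}$. There are matrices $\Xi^{(1)},\dots,\Xi^{(M)}$ such that for every $\|x\|\le1$, relative to the numbers $s_{jk}(x)$:
\begin{enumerate}
\item at most $C_1\Lambda^3\beta^2\lambda$ of the vectors $\sqrt\lambda\,\Xi^{(i)}x$ fail to be tame;
\item a uniform draw from the remaining vectors is a $\lambda$-perturbation.
\end{enumerate}
\end{proposition}

We call such a family a \emph{$\lambda$-design} for $\Sigma$.

\begin{algorithm}[h]
\caption{}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{}{number of pairs $M$, scale $\lambda$}
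\For{$t=1,\dots,n$}
\State Compute $\bar W_t$ and $\Sigma_t$ with learning rate $\eta=\lambda/288$.
\State Choose a $\lambda$-design $\Xi^{(1)},\dots,\Xi^{(M)}$ for $\Sigma_t$.
\State Announce $P_t(\cdot\mid x)=\frac1M\sum_{i=1}^M\smooth\big(q(\bar W_tx,\sqrt\lambda\,\Xi^{(i)}x)\big)$ and receive $(x_t,y_t)$.
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $m\ge C(d+\log K)$, there are $M\le m/2$ and $\lambda$ for which Algorithm~\ref{alg:main} has regret at most $C\Lambda^4\rate(m)$ on every sequence.
\end{theorem}

The proofs are in Appendix~\ref{app:upper}. The two theorems together give the minimax rate.

\begin{corollary}\label{cor:rate}
If $d\ge C\log K$, $B\ge C\log n$, $n\ge CKd^4$ and $m\ge Cd$, then
\[
c\,\rate(m)/\log^2n\ \le\ \mathcal V_n^m\ \le\ C\Lambda^4\rate(m).
\]
\end{corollary}

For $B\ge\sqrt d$ there are three regimes:
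\[
\mathcal V_n^m=\begin{cases}
\tilde\Theta(d^2K),& Cd\le m\le n/(Kd^2),\\
\tilde\Theta\big(d\sqrt{Kn/m}\big),& n/(Kd^2)\le m\le n/K,\\
\tilde\Theta(dK),& m\ge n/K.
\end{cases}
\]
The separation between them is polynomial when $n$ and $B$ are polynomial in $d$.

\paragraph{Comparison with prior algorithms.}
For $B\le\sqrt d$ and $m\le n/(dKB^2)$, the corollary gives regret $\tilde\Theta(dKB^2)$. In this range an ensemble removes the factor $e^B$ of proper logarithmic-regret algorithms but cannot reach the factor $\log B$ of \citet{foster}. For $K=2$ it is also worse than the $\tilde O(dB)$ bound of \citet{aioli}, whose algorithm solves an optimization problem after seeing $x_t$. Gaussian approximations to exponential weights were used for logistic regression by \citet{gaf}. Representing a distribution by symmetric points with prescribed second moments is the idea of the unscented transform \citep{julier}.

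\section{Application: Trading Components for Random Bits}\label{sec:bits}

Monte Carlo implementations draw fresh samples that the adversary does not see, so Theorem~\ref{thm:lower} does not apply to them directly. It does show how much hidden randomness they need. An \emph{$(m,\nu)$-learner} announces a list of $2^\nu$ many $m$-ensembles in each round. After the adversary chooses $(x_t,y_t)$, it uses $\nu$ fresh random bits to select the member of the list that predicts.

\begin{theorem}\label{thm:bits}
Theorem~\ref{thm:lower} holds for $(m,\nu)$-learners with $m2^\nu$ in place of $m$. Conversely, if $m\ge2$ and $m2^\nu\ge C(d+\log K)$, some $(m,\nu)$-learner has expected regret at most $C\Lambda^4\rate(m2^\nu)$.
\end{theorem}

Thus, for $m\ge2$ and $d,B,n$ as in Corollary~\ref{cor:rate}, the optimal rate depends only on the product $m2^\nu$ once that product exceeds $Cd$. For $B\ge\sqrt d$, two components attain regret $\tilde O(dK)$ with about $\log_2(n/K)$ hidden bits per round, while a deterministic learner needs $\tilde\Omega(n/K)$ components. In particular, the polynomially many random components used by \citet{foster} and \citet{digennaro} can be replaced by two at the cost of logarithmic factors in the regret. Our learner does need the posterior mean and covariance to place them.

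\section{Beyond Convex Mixtures}\label{sec:signed}

Nonnegative weights force a learner to move its components far apart in order to create variance. With a negative weight at the center, it can keep them close together and extrapolate. The same device is used in the unscented transform \citep{julier}.

\begin{theorem}\label{thm:signed}
There is a deterministic learner with regret at most $C\Lambda^4dK$ that has the following form. Before each example it announces $\tilde p(x)=\sum_i\pi_i\sm(W^{(i)}x)$, with $O(d+\log K)$ terms, $\sum_i\pi_i=1$, and at most one negative weight. It predicts $\smooth\big(\tilde p(x)_+/\|\tilde p(x)_+\|_1\big)$, where $(\cdot)_+$ is the coordinatewise positive part.
\end{theorem}

So a small number of softmax units carries enough information for near-optimal deterministic prediction, and the obstacle in Theorem~\ref{thm:lower} is the requirement that they be averaged. Theorems~\ref{thm:bits} and~\ref{thm:signed} are proved in Appendix~\ref{app:extensions}.

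\section{Discussion}

Any learner that commits to a mixture and matches the Aggregating Algorithm must, for large $B$, use a number of components nearly linear in the horizon. Hidden randomness and signed weights each remove this requirement. Three questions remain. Our bounds differ by logarithmic factors. For horizons below $Kd^4$, the third term of Theorem~\ref{thm:lower} can be the smallest, and we do not match it there. Finally, it would be useful to know whether the posterior moments in our algorithms can be replaced by inexpensive online estimates without introducing polynomial dependence on $B$.

{\small
\begin{thebibliography}{99}
\bibitem[Abernethy et~al.(2008)]{abernethy} J.~Abernethy, P.~Bartlett, A.~Rakhlin, and A.~Tewari. Optimal strategies and minimax lower bounds for online convex games. \emph{COLT}, 2008.
\bibitem[Brascamp and Lieb(1976)]{brascamp} H.~Brascamp and E.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J.~Funct.\ Anal.}, 22, 1976.
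\bibitem[Davidson and Szarek(2001)]{davidson} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Di~Gennaro et~al.(2026)]{digennaro} F.~Di~Gennaro, S.~Chakraborty, and N.~Zhivotovskiy. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920, 2026.
\bibitem[Foster et~al.(2018)]{foster} D.~Foster, S.~Kale, H.~Luo, M.~Mohri, and K.~Sridharan. Logistic regression: The importance of being improper. \emph{COLT}, 2018.
\bibitem[Hanneke et~al.(2021)]{hanneke} S.~Hanneke, R.~Livni, and S.~Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. \emph{COLT}, 2021.
\bibitem[Hazan et~al.(2014)]{hazan} E.~Hazan, T.~Koren, and K.~Levy. Logistic regression: Tight bounds for stochastic and online optimization. \emph{COLT}, 2014.
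\bibitem[J\'ez\'equel et~al.(2020)]{aioli} R.~J\'ez\'equel, P.~Gaillard, and A.~Rudi. Efficient improper learning for online logistic regression. \emph{COLT}, 2020.
\bibitem[J\'ez\'equel et~al.(2021)]{gaf} R.~J\'ez\'equel, P.~Gaillard, and A.~Rudi. Mixability made efficient: Fast online multiclass logistic regression. \emph{NeurIPS}, 2021.
\bibitem[Julier and Uhlmann(2004)]{julier} S.~Julier and J.~Uhlmann. Unscented filtering and nonlinear estimation. \emph{Proc.\ IEEE}, 92(3), 2004.
\bibitem[Kakade and Ng(2004)]{kakade} S.~Kakade and A.~Ng. Online bounds for Bayesian algorithms. \emph{NIPS}, 2004.
\bibitem[Lov\'asz and Vempala(2007)]{lovasz} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30(3), 2007.
\bibitem[Shamir(2020)]{shamir} G.~Shamir. Logistic regression regret: What's the catch? \emph{COLT}, 2020.
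\bibitem[van Erven et~al.(2015)]{vanerven} T.~van Erven, P.~Gr\"unwald, N.~Mehta, M.~Reid, and R.~Williamson. Fast rates in statistical and online learning. \emph{JMLR}, 16, 2015.
\bibitem[Vijaykumar(2021)]{vijaykumar} S.~Vijaykumar. Localization, convexity, and star aggregation. \emph{NeurIPS}, 2021.
\end{thebibliography}
}

\appendix
\section{Proofs}

\subsection{Proofs from Section~\ref{sec:lower}}\label{app:lower}

We first analyze a binary game with $T\le n$ rounds. Let $L=\log n\ge1$, $R=16L$, $D\ge2$ and $1\le\gamma\le\sqrt D$. An instance is either $0$ or a pair $(\tau,u)\in[\frac12,2]\times\R^D$ with $\|u\|\le R$. Labels are $\pm1$. The learner announces
\[
P(y\mid\tau,u)=\sum_{i=0}^m\pi_i\,\sigma\big(y(b_i\tau+\ip{a_i}{u})\big),\qquad(b_0,a_0)=0.
\]
It competes with predictors $(b,\theta)$ satisfying $-L\le b\le0$ and $\|\theta\|\le3\gamma/R$.

\paragraph{The distribution for one round.}
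Fix an ensemble, an orthogonal projection $\Pi$ of $\R^D$, and a number $\eps$ with
\begin{equation}\label{eq:eps}
1/n\le\eps\le\min\{1/132,\ D/m\}.
\end{equation}
Define $b^\star\in[-L,0]$ by $\sigma(b^\star)=\eps$. The reference predictor is $(b^\star,0)$. Let $\phi(g)=g^2/(g^2+(1-g)^2)$, so that $\phi(\sigma(b/2))=\sigma(b)$, and set $g^\star=\sigma(b^\star/2)$. Since $\phi(g)\ge g^2$ and $\phi'(g)=2g(1-g)/(g^2+(1-g)^2)^2\le8g$, we have $g^\star\le\sqrt\eps$ and $\phi'(g^\star)\le8\sqrt\eps$.

We use two random vectors in the range of $\Pi$. The first is $u^\circ=\Pi\zeta/\sqrt D$, with $\zeta$ uniform on $\{\pm1\}^D$. For the second, let $r_i=\|\Pi a_i\|/\sqrt D$ and $I=\{i:1/D\le r_i^2\le1\}$, and note that $|I|\le m$. Draw independent $\chi_i\in\{0,\pm1\}$ with $\Pr(\chi_i=1)=\Pr(\chi_i=-1)=\eps r_i^2$, and set
\[
\tilde u=\sum_{i\in I}\chi_iv_i,\qquad v_i=\frac{4L\,\Pi a_i}{\|\Pi a_i\|^2},\qquad u'=\tilde u\cdot\mathbf 1\{\|\tilde u\|\le R\}.
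\]
The distribution $\mathcal D(\Pi)$ selects a row of the following table with probability equal to its mass divided by $1100$. The masses sum to less than $1100$, and the remaining probability goes to the instance $0$ with label $+1$.
\begin{center}
\begin{tabular}{llcl}
\hline
type & instance & label & mass\\ \hline
probe & $(1,u^\circ)$ & $+1$ & $\eps$\\
first anchor & $(1,0)$ & $-1$ & $5(1-\eps)$\\
second anchor & $(\frac12,0)$ & $+1$ & $4g^\star\phi'(g^\star)$\\
random trap & $(2,Ru^\circ)$ & $-1$ & $22\,\sigma(-2b^\star)$\\
targeted trap & $(2,u')$ & $-1$ & $1056\,\sigma(-2b^\star)$\\ \hline
\end{tabular}
\end{center}

\begin{lemma}\label{lem:round}
Under $\mathcal D(\Pi)$, we have $\E[-\log P(y\mid\tau,u)-\lb(y\tau b^\star)]\ge-C(\eps/D+\eps^2)$.
\end{lemma}

\begin{proof}
Since $-\log t\ge1-t$, the expectation is at least $-\sum_i\pi_i\psi_i$, where
\[
\psi_i=\E\left[\frac{\sigma(y(b_i\tau+\ip{a_i}{u}))}{\sigma(y\tau b^\star)}\right]-1.
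\]
Fix $i$, write $(b,a,r)=(b_i,a_i,r_i)$, and let $Y=\ip{a}{u^\circ}$. This is a Rademacher sum of variance $r^2$, so $\E e^{tY}\le e^{t^2r^2/2}$ and $\E Y^4\le3r^4$. Summing over the table gives
\begin{equation}\label{eq:psi}
1100\,\psi_i=G-4\Phi-22A_1-1056A_2+1078\,\sigma(2b^\star),
\end{equation}
where
\begin{align*}
G&=\E\sigma(b+Y)-\sigma(b),& \Phi&=\sigma(b)-\eps-\phi'(g^\star)\big(\sigma(b/2)-g^\star\big),\\
A_1&=\E\sigma(2b+RY),& A_2&=\E\sigma(2b+\ip{a}{u'}).
\end{align*}
We have $\sigma(2b^\star)\le2\eps^2$. Also, since $\sigma(b/2)\le\sqrt{\sigma(b)}$,
\begin{equation}\label{eq:Phi}
\Phi\ge\sigma(b)-\eps-8\sqrt{\eps\sigma(b)}\ge\tfrac12\sigma(b)-33\eps.
\end{equation}
For $b\ge0$ this shows $\Phi\ge0$. For $b\le0$ the same conclusion follows from the convexity of $\phi$ on $[0,\frac12]$. It remains to bound $G$ by the subtracted terms in \eqref{eq:psi} plus $C(\eps/D+\eps^2)$.

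\emph{Case 1: $r>1$ and $b\ge-Rr/4$.} By symmetry and the Paley--Zygmund inequality, $\Pr(Y\ge r/2)\ge3/32$. On this event $2b+RY\ge0$. Hence $22A_1\ge66/64\ge G$.

\emph{Case 2: $r>1$ and $b<-Rr/4$.} Here
\[
G\le\Pr(Y>Rr/8)+e^{-Rr/8}\le e^{-2L^2}+e^{-2L}\le2\eps^2.
\]

\emph{Case 3: $r\le1$.} We have $\sigma''(b+t)\le\sigma(b+t)\le\sigma(b)e^{|t|}$. Taylor's formula and $\E Y=0$ give
\[
G\le\sigma(b)\,\E\big[e^{|Y|}-1-|Y|\big]\le2\sigma(b)\,\E[\cosh Y-1]\le2r^2\sigma(b).
\]
If $b<-2L$, this is at most $2\eps^2$. Otherwise we use \eqref{eq:Phi} to get $G\le4\Phi+132\eps r^2$, which suffices if $r^2<1/D$.

We are left with $i\in I$ and $b\ge-2L$. The vector $w=\tilde u-\chi_iv_i$ is symmetric and independent of $\chi_i$, and by \eqref{eq:eps},
\[
\E\|w\|^2\le\sum_{j\in I}2\eps r_j^2\cdot\frac{16L^2}{Dr_j^2}\le\frac{32L^2\eps m}{D}\le\frac{R^2}8.
\]
This is the only step that uses the size of the ensemble. By Markov's inequality and symmetry, with probability at least $1/4$ we have both $\|w\|\le R/2$ and $\ip aw\ge0$. If also $\chi_i=1$, then $u'=w+v_i$, because $\|v_i\|\le4L$. In that case $2b+\ip a{u'}\ge2b+4L\ge0$. Therefore $A_2\ge\eps r^2/8$, and $G\le4\Phi+1056A_2$.
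\end{proof}

\begin{lemma}\label{lem:binary}
If $T\ge2D^2/\gamma^2$, then against any learner in the binary game some adversary forces expected regret at least
\[
c\Big(D+L^{-2}\min\big\{\gamma^2D,\ \gamma\sqrt{DT/m},\ (\gamma^4T)^{1/3}\big\}\Big).
\]
\end{lemma}

\begin{proof}
It suffices to obtain each of the two summands separately.

For the first, let $k=\lceil D/\gamma^2\rceil$. Present each instance $(1,Re_j)$, $j\in[D]$, exactly $k$ times with independent uniform labels, and then play $0$. The learner's expected loss is at least $\log2$ per round. Take $b=0$ and $\theta_j=\pm1/(R\sqrt k)$, with the sign of the sum of the labels at $(1,Re_j)$. Then $\|\theta\|\le\gamma/R$. We have $\lb(t)\le\log2-t/2+t^2/8$, and by H\"older's inequality a sum of $k$ random signs has expected absolute value at least $\sqrt{k/3}$. The expected regret is therefore at least $D(\frac1{2\sqrt3}-\frac18)\ge D/7$.

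For the second, let $c_1$ be a small absolute constant and set
\[
N=c_1\min\big\{\gamma^2D^2/L^2,\ DT/m,\ (\gamma T/L)^{2/3}\big\}.
\]
We must force regret $c\gamma\sqrt N/L$. If $N<\gamma^2$, this follows from the first bound. So assume $N\ge\gamma^2\ge1$, and put
\[
\eps=1100N/T,\qquad\alpha=\gamma/(R\sqrt N)\le1/R.
\]
Condition \eqref{eq:eps} holds for small $c_1$, since $N/T\le c_1D/m$ and $N/T\le c_1^{3/2}\gamma/(L\sqrt N)\le c_1^{3/2}$.

The adversary maintains a vector $\theta_t$, starting from $\theta_1=0$. If $\|\theta_t\|\ge2\gamma/R$, it plays the instance $0$. Otherwise the round is \emph{active}, and it draws $(\tau_t,u_t,y_t)$ from $\mathcal D(\Pi_t)$, where $\Pi_t$ projects onto the orthogonal complement of $\theta_t$. It sets $\theta_{t+1}=\theta_t+\alpha u_t$ after a probe, and $\theta_{t+1}=\theta_t$ otherwise. The comparator is $(b^\star,\theta)$ with $\theta=\theta_{T+1}$. It is admissible because $\|\theta\|\le2\gamma/R+\alpha\le3\gamma/R$.

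An active round is a probe with probability $N/T$, and a probe increases $\|\theta_t\|^2$ by exactly $\alpha^2\|u_t\|^2\le\alpha^2$. Thus $\E\|\theta\|^2\le\alpha^2N=\gamma^2/R^2$. By Markov's inequality, all rounds are active with probability at least $3/4$. Since $\E\|u^\circ\|^2\ge(D-1)/D\ge1/2$, it follows that
\begin{equation}\label{eq:walk}
\E\|\theta\|^2\ge\tfrac38\alpha^2N.
\end{equation}

Next we show that the final vector $\theta$ has small inner product with every $u_t$, including the targeted traps. Orthogonality gives $\ip{\theta_{t+1}}{u_t}\le\alpha\le1$. We also have $\|u_t\|\le R$ and $\alpha^2R^2/D\le1/N\le1$. So for $s>t$, conditionally on everything before the draw in round $s$,
\[
\E\,e^{\ip{\theta_{s+1}-\theta_s}{u_t}}\le1+\frac NT\big(e^{\alpha^2R^2/(2D)}-1\big)\le1+\frac1T.
\]
Iterating, we obtain
\begin{equation}\label{eq:future}
\E\big[e^{\ip\theta{u_t}}\mid\text{rounds }1,\dots,t\big]\le e^2.
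\end{equation}

Now subtract the loss of $(b^\star,0)$ from that of $(b^\star,\theta)$. On a probe the difference is at most $-\ip\theta{u_t}+e^{b^\star+\ip\theta{u_t}}$, because $\lb(z)=-z+\log(1+e^z)$. On a trap it is at most $e^{2b^\star+\ip\theta{u_t}}$. On other rounds it is zero. The linear terms sum to $-\|\theta\|^2/\alpha$. Probes have probability at most $\eps$ and $e^{b^\star}\le2\eps$, so by \eqref{eq:future} the exponential terms have total expectation at most $CT\eps^2$. Together with \eqref{eq:walk} and Lemma~\ref{lem:round}, this shows that the expected regret is at least
\[
\frac38\alpha N-CT\Big(\frac\eps D+\eps^2\Big)\ \ge\ \frac{3\gamma\sqrt N}{128L}-C\Big(\frac ND+\frac{N^2}T\Big).
\]
The constant $C$ does not depend on $c_1$. By the choice of $N$, both $N/D$ and $N^2/T$ are at most $\sqrt{c_1}\,\gamma\sqrt N/L$. Taking $c_1$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
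Let $J=\lfloor K/2\rfloor\ge K/3$, $T=\lfloor n/J\rfloor\ge n/K$, $D=\lfloor d/2\rfloor$ and $\gamma=\beta/200$. For large $C$ these satisfy the conditions of the binary game and of Lemma~\ref{lem:binary}. Choose unit vectors $f_1,\dots,f_J\in\R^{d-D}$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with probability at least $1-J^2e^{-(d-D)/8}>0$.

The adversary plays $J$ binary games in succession and fills any remaining rounds with $x=0$. In game $j$ it presents $(\tau,u)$ as $x=(\tau f_j/4,\ u/(2R))$, which has norm at most one. It presents the labels $+1$ and $-1$ as $2j-1$ and $2j$. Rounds with $x=0$ contribute no regret, since every ensemble and every comparator predicts uniformly there.

Removing the other classes from each softmax denominator, and replacing $\pi_0/K$ by $\pi_0/2$, can only increase the probabilities of $2j-1$ and $2j$. The result is a binary ensemble of size $m$, because $x$ is linear in $(\tau,u)$. The adversary uses Lemma~\ref{lem:binary} against these binary ensembles, conditionally on the earlier games. Let $(b^j,\theta^j)$ be the best comparator in game $j$.

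Set $H=B/8\ge L$ and
\[
W_{2j}=(4Hf_j,\ 0),\qquad W_{2j-1}=\big(4(H+b^j)f_j,\ 2R\theta^j\big),
\]
with $W_K=0$ if $K$ is odd. Each row has norm at most $B/2+6\gamma\le B$. On a nonzero instance of game $j$, class $2j$ has score $H\tau$ and class $2j-1$ has score $H\tau+b^j\tau+\ip{\theta^j}u$. Every other class has score at most $H\tau/2+3\gamma$, which is below $H\tau$ by at least $H/4-3\gamma\ge B/64$. Thus the loss of $W$ exceeds the binary loss of $(b^j,\theta^j)$ by at most $Ke^{-B/64}\le1/n$ per round, where we used $K\le n$ and $B\ge C\log n$.

The expected regret is therefore at least $J$ times the bound of Lemma~\ref{lem:binary}, minus one. For large $C$ the term $cJD$ absorbs this loss, and substituting the values of $J,T,D,\gamma$ gives the theorem. For a deterministic learner, some realized sequence has regret at least the expectation.
\end{proof}

\subsection{Proofs from Section~\ref{sec:upper}}\label{app:upper}

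We use three published facts.
\begin{itemize}
\item[(F1)] A real log-concave variable $U$ with mean zero and variance one has density at most $1$, and satisfies $\Pr(U\ge0)\ge1/e$ and $\Pr(|U|>t)\le e^{1-t}$ \citep[Lemmas 5.4, 5.5 and 5.7]{lovasz}.
\item[(F2)] A density proportional to $e^{-f}$ with $\nabla^2f\succeq\kappa I$, $\kappa>0$, has covariance at most $I/\kappa$ \citep{brascamp}. In particular, $0\prec\Sigma_t\preceq(B^2/d)I$.
\item[(F3)] For an $N\times d$ standard Gaussian matrix with $N\ge d$, each of the events $s_{\min}<\sqrt N-\sqrt d-t$ and $s_{\max}>\sqrt N+\sqrt d+t$ for its extreme singular values has probability at most $e^{-t^2/2}$ \citep[Theorem II.13]{davidson}.
\end{itemize}
By (F1), a centered log-concave $U$ with standard deviation $s$ has $\E|U|^k\le e\,k!\,s^k$, and so satisfies
\begin{equation}\label{eq:lc}
\Pr(U\ge s/6)\ge\tfrac1e-\tfrac16\ge\tfrac15,\qquad\E e^{tU}\le e^{6t^2s^2}\quad\text{for }|t|s\le\tfrac12.
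\end{equation}
Both conclusions also hold when $s=0$. We apply them to linear functions of a log-concave vector, which are again log-concave.

The next lemma follows the argument of \citet{kakade}.

\begin{lemma}\label{lem:ew}
Let $Z_t=Wx_t$ with $W\sim\rho_t$. For every $W^\star\in\mathcal W$,
\[
\sum_{t=1}^n\mix_\eta(Z_t,y_t)\le\sum_{t=1}^n\ell(W^\star x_t,y_t)+CdK\Lambda/\eta.
\]
\end{lemma}

\begin{proof}
The left side telescopes to $-\frac1\eta\log\E_{\rho_1}e^{-\eta\sum_t\ell(Wx_t,y_t)}$. By Jensen's inequality this is at most $\E_{\rho}\sum_t\ell(Wx_t,y_t)+\mathrm{KL}(\rho\|\rho_1)/\eta$ for any $\rho$. Take $\rho=\mathcal N(W^\star,vI)$ with $1/v=n+d/B^2$. Moving the expectation inside the logarithm in $\ell(z,y)=\log\sum_ke^{z_k}-z_y$ gives $\E_\rho\ell(Wx_t,y_t)\le\ell(W^\star x_t,y_t)+v/2$. Finally, $nv\le1$ and $\mathrm{KL}(\rho\|\rho_1)\le\frac{dK}2\big(1+\log(1+nB^2/d)\big)$.
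\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Put $a_k=z_k-z_y$, $U_k=Z_k-Z_y-a_k$ and $s_k=s_{ky}$.

\emph{Case 1: some $k$ has $s_k>S$ and $a_k\ge-s_k/12$.} Since $\ell(Z,y)\ge a_k+U_k$, inequality \eqref{eq:lc} gives $\Pr(\ell(Z,y)\ge S/12)\ge1/5$. Hence
\[
\E e^{-\eta\ell(Z,y)}\le1-\tfrac15\big(1-e^{-\eta S/12}\big)\le1-\eta S/120.
\]
So $\mix_\eta(Z,y)\ge\Lambda\ge\log(nK)$, which bounds the loss of every smoothed prediction.

\emph{Case 2: there is no such $k$.} Let $J=\{k:s_k\le S\}$, which contains $y$. Define
\[
\ell_J=\log\sum_{k\in J}e^{a_k},\qquad p_k=e^{a_k-\ell_J}\ \ (k\in J),\qquad Q=\sum_kp_ks_k^2,\qquad h=\frac12\sum_{j,k}p_jp_ks_{jk}^2.
\]
Sums weighted by $p$ range over $J$. With $\bar U=\sum_kp_kU_k$, we have $h=\sum_kp_k\E(U_k-\bar U)^2$ and $\E\bar U^2+h=Q\le S^2$.

We first bound the mix loss from below. Let $F=\sum_kp_k\min\{(U_k-\bar U)^2,1\}\in[0,1]$. Dropping the classes outside $J$ and using $e^t\ge1+t+\frac13\min\{t^2,1\}$,
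\[
\ell(Z,y)\ge\ell_J+\bar U+\log\sum_kp_ke^{U_k-\bar U}\ge\ell_J+\bar U+F/6.
\]
The variance $h_k$ of $U_k-\bar U$ is at most $4S^2$. So by \eqref{eq:lc},
\[
\E F\ge\sum_kp_k\cdot\tfrac15\min\{h_k/36,1\}\ge h/(20S^2).
\]
Since $2\eta S\le1/2$, the Cauchy--Schwarz inequality, \eqref{eq:lc} and $e^{-\eta F/3}\le1-\eta F/6$ yield
\[
\E e^{-\eta(\bar U+F/6)}\le\big(\E e^{-2\eta\bar U}\big)^{1/2}\big(\E e^{-\eta F/3}\big)^{1/2}\le\exp\big(12\eta^2Q-\eta\,\E F/12\big).
\]
Substituting $\eta=\lambda/288$, we obtain
\begin{equation}\label{eq:mix}
\mix_\eta(Z,y)\ge\ell_J-\frac{\lambda Q}{24}+\frac h{240S^2}\ge\ell_J-\frac{\lambda Q}{24}+30\lambda h.
\end{equation}

Now fix a tame $\xi$. Adding a constant to all its coordinates changes nothing, so assume $\xi_y=0$. Then $|\xi_k|\le1$ on $J$. Outside $J$ we have $a_k+|\xi_k|\le-s_k/12+s_k/S\le-5\Lambda$. These classes therefore contribute at most $\delta:=Ke^{-5\Lambda}\le1/n$ to $\sum_ke^{a_k\pm\xi_k}$, while the class $y$ contributes $1$.

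Let $\bar\xi=\sum_kp_k\xi_k$ and $V=\sum_kp_k(\xi_k-\bar\xi)^2=\frac12\sum_{j,k}p_jp_k(\xi_j-\xi_k)^2$. Since $e^t\le1+t+2t^2$ for $|t|\le2$, we have $\sum_kp_ke^{\pm\xi_k}\le e^{\pm\bar\xi+2V}$. It follows that
\begin{equation}\label{eq:pair}
q(z,\xi)_k\ge p_k\,e^{-\delta-2V}\cosh(\xi_k-\bar\xi)\qquad\text{for all }k\in J.
\end{equation}
Take $k=y$, and use $\log\cosh t\ge t^2/3$ for $|t|\le1$ together with $\bar\xi^2=\sum_kp_k\xi_k^2-V$. This gives
\[
-\log q(z,\xi)_y\le\ell_J+\delta-\frac13\sum_kp_k\xi_k^2+3V.
\]
By \eqref{eq:moments}, $\E\sum_kp_k\xi_k^2\ge\lambda Q/4$ and $\E V\le5\lambda h$. Hence
\begin{equation}\label{eq:pairloss}
\E_\xi[-\log q(z,\xi)_y]\le\ell_J+\delta-\frac{\lambda Q}{12}+15\lambda h.
\end{equation}
Smoothing adds at most $2/n$ to the loss, and comparison with \eqref{eq:mix} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
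Draw the $\Xi^{(i)}$ independently from $\mathcal N(0,\Sigma)$, and put $g^i_{jk}(x)=\sqrt\lambda\ip{\Xi^{(i)}_j-\Xi^{(i)}_k}{x}$. We show that the family works with positive probability.

\emph{Second moments.} For $j\ne k$, the vectors $\Xi^{(i)}_j-\Xi^{(i)}_k$ become, after whitening, the rows of a standard Gaussian $M\times d$ matrix. There are at most $(100e)^{M/100}\le e^{0.06M}$ sets $I\subseteq[M]$ with $|I|\ge0.99M$. Choose $C_0$ so that $\sqrt d\le0.09\sqrt M$, and apply (F3) with $t=0.4\sqrt M$. Except with probability $K^2e^{-0.02M}$, which is at most $1/10$ for large $C_0$,
\begin{equation}\label{eq:frame}
\tfrac14M\lambda s_{jk}(x)^2\le\sum_{i\in I}g^i_{jk}(x)^2\le4M\lambda s_{jk}(x)^2
\end{equation}
for all $j,k,x$ and all such $I$.

\emph{Tameness.} Let $R_0=B\sqrt{10MK}$. By Markov's inequality, $\max_i\|\Xi^{(i)}\|_F\le R_0$ except with probability $1/10$. On this event the functions $g^i_{jk}$ and the thresholds $t_{jk}(x)=\max\{1,s_{jk}(x)/S\}$ are $2R_0$-Lipschitz. Fix a $1/(8R_0)$-net of the unit ball, of size at most $(1+16R_0)^d\le e^{Cd\Lambda}$. If $|g^i_{jk}(x)|>t_{jk}(x)$, then at the nearest net point $x'$,
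\begin{equation}\label{eq:wild}
|g^i_{jk}(x')|>t_{jk}(x')-\tfrac12\ge\tfrac12t_{jk}(x').
\end{equation}
Since $s_{jk}^2\le2B^2/d$, we have $(s_{jk}/t_{jk})^2\le\min\{S^2,2B^2/d\}\le S^2\beta^2/d$. Thus $t_{jk}(x')$ is at least $\kappa$ standard deviations of $g^i_{jk}(x')$, where
\[
\kappa^2=\frac d{\lambda S^2\beta^2}\ge\frac{\Lambda}{120^2c_0}.
\]
For fixed $i$ and $x'$, inequality \eqref{eq:wild} holds for some pair $j,k$ with probability at most $K^2e^{-\kappa^2/8}$. By independence, it holds for at least $r$ indices $i$ with probability at most $(MK^2e^{-\kappa^2/8})^r$. Since $\log(MK^2)\le C\Lambda$, this is at most $e^{-r\kappa^2/16}$ for small $c_0$.

Take $r=\lfloor C'd\Lambda/\kappa^2\rfloor+1$ for a large absolute constant $C'$, and apply a union bound over the net. Except with a further probability $1/10$, every $x$ has at most $C'd\Lambda/\kappa^2=C_1\Lambda^3\beta^2\lambda$ indices that are not tame. The constant $C_1$ does not depend on $c_0$, so we may arrange that $C_1c_0<1$.

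This proves the first claim. It also shows that at most $d\le M/100$ indices are not tame. Applying \eqref{eq:frame} to the set of tame indices proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $M=\min\{\lfloor m/2\rfloor,\max\{n,M_0\}\}$. Then $M\ge M_0$. Also $\rate(M)\le C\rate(m)$, because $\rate(M)\le2dK$ when $M\ge n$. Let
\[
\ell_{t,i}=-\log\smooth\big(q(\bar W_tx_t,\sqrt\lambda\,\Xi^{(i)}x_t)\big)_{y_t}\le\Lambda.
\]
By Jensen's inequality, the learner's loss in round $t$ is at most $\frac1M\sum_i\ell_{t,i}$. Apply Proposition~\ref{prop:step} to the tame indices, use Proposition~\ref{prop:design} to count the others, and sum over rounds with Lemma~\ref{lem:ew}. This gives
\begin{equation}\label{eq:master}
\sum_{t=1}^n\frac1M\sum_{i=1}^M\ell_{t,i}-\min_{W\in\mathcal W}\sum_{t=1}^n\ell(Wx_t,y_t)\le\frac{CdK\Lambda}\lambda+\frac{n\Lambda}M\big\lfloor C_1\Lambda^3\beta^2\lambda\big\rfloor+3.
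\end{equation}
For $\lambda=c_0\Lambda^{-3}\beta^{-2}$ the floor vanishes, and the right side is at most $C\Lambda^4dK\beta^2$. For $\lambda=c_0\Lambda^{-3}\min\{1,\beta^{-1}\sqrt{dKM/n}\}$ it is at most $C\Lambda^4(dK+\beta\sqrt{dKn/M})$. The better choice gives $C\Lambda^4\rate(M)$.
\end{proof}

\subsection{Proofs from Sections~\ref{sec:bits} and~\ref{sec:signed}}\label{app:extensions}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
The average of the ensembles in an announced list is an $m2^\nu$-ensemble known to the adversary. By Jensen's inequality, its loss on any example is at most the learner's expected loss. So Theorem~\ref{thm:lower} applies.

For the converse, let $M=2^\nu\lfloor m/2\rfloor\ge M_0$. If $M>2\max\{n,M_0\}$, decrease $\nu$ and then $m$ until $\max\{n,M_0\}\le M\le2\max\{n,M_0\}$. In either case $\rate(M)$ is at most a constant times the original $\rate(m2^\nu)$. Divide the $M$ pairs of Algorithm~\ref{alg:main} into $2^\nu$ equal groups, and announce the smoothed average of each group. The expected loss in round $t$ is at most $\frac1M\sum_i\ell_{t,i}$, so \eqref{eq:master} and the same choice of $\lambda$ give the result.
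\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
Let $\lambda=c_0\Lambda^{-3}$, $\eta=\lambda/288$, $\Gamma=\beta^2\ge1$ and $M=M_0$. In round $t$ choose a $(\lambda/\Gamma)$-design for $\Sigma_t$. Since $C_1c_0<1$, all the vectors $\xi^i=\sqrt{\lambda/\Gamma}\,\Xi^{(i)}x$ are tame at every $x$. With $z=\bar W_tx$, announce
\[
\tilde p(x)=\frac\Gamma M\sum_{i=1}^Mq(z,\xi^i)-(\Gamma-1)\,\sm(z).
\]
We follow the proof of Proposition~\ref{prop:step} with $Z=Z_t$ and $y=y_t$. In Case 1, every smoothed prediction has loss at most the mix loss.

In Case 2, note that $\Gamma\delta\le dKe^{-5\Lambda}\le n^{-5}$, and that $\sm(z)_k\le p_k$ for $k\in J$. Inequality \eqref{eq:pair}, with $\E V\le5\lambda h/\Gamma$, gives
\[
\tilde p_k\ge p_k(1-\Gamma\delta-10\lambda h)\ge0\qquad\text{for }k\in J.
\]
The negative parts of the other coordinates sum to at most $\Gamma\sum_{k\notin J}e^{a_k}\le\Gamma\delta$. Hence $1\le\|\tilde p_+\|_1\le1+\Gamma\delta$.

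Next, apply \eqref{eq:pairloss} at scale $\lambda/\Gamma$, together with $t\ge1+\log t$ for $t=q(z,\xi^i)_y/p_y$. This gives
\[
\tilde p_y\ge p_y\big(1+\lambda Q/12-15\lambda h-\Gamma\delta\big).
\]
We have $\log(1+a-b)\ge a/2-2b$ for $a\in[0,1]$ and $b\in[0,\frac12]$. So the loss after normalization and smoothing is at most
\[
\ell_J-\lambda Q/24+30\lambda h+3\Gamma\delta+2/n.
\]
By \eqref{eq:mix}, this is at most $\mix_\eta(Z_t,y_t)+3/n$. Lemma~\ref{lem:ew} completes the proof.
\end{proof}

\end{document}
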